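# On the Limits of Log-Spectral Regularization for Equivariant Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Karczewski, Souza and Garg (2024) bounded the generalization gap of $E(n)$-equivariant graph neural networks (EGNNs) in terms of the width and a weighted sum of logarithms of spectral norms. They proposed that sum as a regularizer. We determine what it can achieve, for global minimizers of ReLU or SiLU networks on graphs of bounded size.

Fix a depth of at least three, and let the width $d$ be at least a fixed power of the sample size $m$. We construct two-atom regression problems with an affine target on which the excess risk is $\Omega(\min\{d^2/m,1/\log m\})$ for all regularization strengths simultaneously. On the same problems, the plain sum of spectral norms achieves $O(\log m/m)$. The lower bound is tight up to a logarithm, and up to a constant when $d\ge\sqrt m$. At such widths, for every fixed distribution satisfying four explicit conditions, each network on the regularization path either underfits or overfits. For wide ReLU networks, uniform consistency fails altogether at a critical depth $\Theta(\sqrt{\log m})$. At fixed depth, exponentiating the regularizer restores a polynomial rate that does not depend on the width.

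## 1. Introduction

EGNNs (Satorras et al., 2021) predict molecular properties by passing messages between atoms and moving their coordinates. Karczewski et al. (2024) proved a generalization bound for these models in which the weights enter only through

$$R(\theta)=\sum_W w(W)\log\max\{1,\|W\|_2\}.$$

The sum runs over the weight matrices, and earlier layers receive larger coefficients $w(W)$. They then added $\lambda R$ to the training loss and selected $\lambda$ by validation. In their experiments this compared favorably with SpecAvg, which penalizes the average spectral norm.

Their bound grows with the width, and it becomes uninformative once there are more parameters than samples. It also takes no account of the learning algorithm. One might therefore hope for a much better guarantee for the networks that the regularizer selects. There is a concrete reason for this hope. At fixed depth and graph size, a bound on $R$ controls the Lipschitz constant of the network, and so gives a polynomial learning rate at every width.

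We show that penalizing $R$ does not deliver this rate. A wide EGNN can memorize $m$ noisy labels with weights of size polynomial in $m$, at a penalty of only $O(\log m)$. Preventing memorization therefore requires $\lambda\gtrsim1/\log m$, and a penalty this strong also removes part of the signal. Validation cannot help, because the failure holds along the entire regularization path.

Our contributions concern global minimizers and graphs of bounded size:

1. At fixed depth $L\ge3$ and width $d\ge m^{\Omega(1)}$, we prove a worst-case lower bound of order $\min\{d^2/m,1/\log m\}$ for the optimally tuned regularizer (Theorem 4.1). A nearly matching upper bound holds (Proposition 4.1).
2. For $d\ge\sqrt m$, we show that the path contains only underfitting and overfitting networks. This holds for every noisy, well-specified distribution on complete graphs that satisfies a density condition and cannot be fitted at zero penalty (Theorem 4.2).
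3. For ReLU and $d\ge\sqrt m$, we locate the depth $\Theta(\sqrt{\log m})$ at which the worst-case excess risk stops tending to zero (Theorem 4.3).
4. At fixed depth, we show that $e^R$ has a width-independent polynomial rate, and that no subexponential transform of $R$ does (Proposition 4.1 and Corollary 4.1).

## 2. Related Work

**Generalization of graph networks.** Garg et al. (2020) gave Rademacher bounds for message passing, and Morris et al. (2023) gave upper and lower bounds on its VC dimension. Vasileiou et al. (2025) survey the area. Karczewski et al. (2024) treated EGNNs, and Transue & Wang (2025) gave a covering-number analysis of rotation-equivariant controllers. These results concern whole hypothesis classes. A lower bound on capacity does not imply that a tuned regularizer fails on a simple target, and we know of no earlier lower bound for the estimator studied here.

**Growth of the penalty.** In kernel regression, Mendelson & Neeman (2010) obtained polynomial rates with a penalty that grows much more slowly than the squared norm. Steinwart et al. (2009) showed that all powers at least one give the same optimal rates. Audiffren & Kadri (2013) observed that equivalence with the ridge path can fail for smaller powers. More generally, weighted sums of objectives miss the nonconvex parts of a trade-off curve (Das & Dennis, 1997). We show that for $R$ the missed part can contain every accurate network, and we quantify the loss.

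**Memorization.** ReLU networks of width $O(\sqrt m)$ can fit $m$ points (Yun et al., 2019). At constant depth, a network can store logarithmically many bits per weight (Maass, 1994; Bartlett et al., 2019). Our Lemma 4.3 implements these ideas inside an EGNN while controlling the norms.

## 3. Background

### 3.1. E(n)-Equivariant Graph Neural Networks

A geometric graph has an atom type $h_v$ and a position $z_v\in\mathbb R^n$ at each vertex $v$. Write $\mathcal J(v)$ for the neighbors of $v$. Layer $\ell=0,\dots,L-1$ computes

$$
\begin{aligned}
\mu_{uv}&=\phi_\mu^\ell(h_u,h_v,\|z_u-z_v\|),\\
z_v&\leftarrow z_v+\frac1{|\mathcal J(v)|}\sum_{u\in\mathcal J(v)}\frac{z_v-z_u}{\|z_v-z_u\|+1}\,\phi_z^\ell(\mu_{uv}),\\
h_v&\leftarrow\phi_h^\ell\Big(h_v,\sum_{u\in\mathcal J(v)}\mu_{uv}\Big).
\end{aligned}
$$

The prediction $g_\theta(G)$ is $\phi_{\rm out}$ applied to the mean of the final features. This is the $\varepsilon$-normalized model with $\varepsilon=1$, the value used in the experiments of Karczewski et al.

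Let $s(G)$ be the sum of the distances over unordered pairs of vertices. The *dimer* $G_r$ consists of two adjacent atoms of the same type at $\pm(r/2)e_1$, so that $s(G_r)=r$.

### 3.2. Regularized risk minimization

We use the loss of Karczewski et al., $\mathcal L(t,y)=\min\{(t-y)^2,1\}$, with labels $y\in[0,1]$. Let $\mathcal L_P$ be the risk under a distribution $P$, and let $\mathcal L_m$ be the empirical risk on $m$ independent samples. Put $f(G)=\mathbb E[y\mid G]$ and $\sigma^2=\mathcal L_P(f)$.

The *excess risk* is $\mathcal E(g)=\mathcal L_P(g)-\sigma^2$, and its empirical version is $\mathcal E_m(g)=\mathcal L_m(g)-\mathcal L_m(f)$. The *gap* is $\mathcal L_P(g)-\mathcal L_m(g)$. We often write $\theta$ in place of $g_\theta$.

All matrix norms are spectral. Let $\kappa(W)=\max\{1,\|W\|\}$. Set $w(W)=L-\ell+1$ for matrices in layer $\ell$, set $w(W)=1$ in $\phi_{\rm out}$, and put $\bar w=\sum_Ww(W)$. The two penalties are

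$$R(\theta)=\sum_Ww(W)\log\kappa(W),\qquad S(\theta)=\sum_W\|W\|.$$

The second is SpecAvg, up to a factor that can be absorbed into $\lambda$.

**Definition 3.1 (Path).** The *path* of a penalty $\Omega$ is the set of all global minimizers of $\mathcal L_m+\lambda\Omega$, over all $\lambda>0$.

Minimizers exist for $R$, $S$ and $e^R$, since these penalties have compact sublevel sets. A lower bound on the whole path applies to every rule for choosing $\lambda$, including a rule that knows $P$.

**Definition 3.2 (Simple targets).** For a given architecture, $\mathcal P(B)$ is the set of distributions such that $f=g_{\theta^*}$ almost surely, for some $\theta^*$ with $R(\theta^*)\le B$ and $S(\theta^*)\le B$.

## 4. Main results

The following assumptions hold throughout.

**Assumption 4.1 (Inputs).** Graphs have at most $N$ vertices, where $N\ge2$. They have no isolated vertices and no edge attributes. Atom types are one-hot vectors from a fixed finite set, and positions lie in the unit ball.

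**Assumption 4.2 (Networks).** Every MLP has two layers $x\mapsto\psi(W(x,1))$, so biases are columns of the weight matrices. The activation $\psi$ is ReLU or SiLU, and it is omitted in the last layers of $\phi_z^\ell$ and $\phi_{\rm out}$. All hidden dimensions equal $d$.

A network can be widened by zero padding without changing its output or penalties. Constants $c,C>0$ may change from line to line. They may depend on the input space and on quantities declared fixed, but never on $m$ or $d$. We set $\alpha=1/(2nN+4)$.

The argument has three steps. A small penalty forces a network to be smooth. A penalty of $O(\log m)$ already allows it to store a large table. Comparing a minimizer with both kinds of network then rules out every value of $\lambda$.

### 4.1. Lemmata

Call two graphs *$\delta$-close* if they have the same vertices, edges and types, and corresponding positions differ by at most $\delta$. Lipschitz constants refer to this distance. The first lemma follows the recursions in Lemmas 4.1–4.4 of Karczewski et al., and also allows the input to vary.

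**Lemma 4.1 (Sensitivity).** There is $C_0=C_0(N)\ge1$ such that the following hold with $\Lambda=C_0^{L^2}$.

(a) Suppose that corresponding matrices of $\theta,\theta'$ satisfy $\kappa(W),\kappa(W')\le k_W$ and $\|W-W'\|\le\delta$. If $G,G'$ are $\delta$-close, then
$$|g_\theta(G)-g_{\theta'}(G')|\le\delta\Lambda\prod_Wk_W^{w(W)}.$$
In particular, $\operatorname{Lip}(g_\theta)\le\Lambda e^{R(\theta)}\le\Lambda(1+S(\theta))^{\bar w}$.

(b) At every depth, $\operatorname{Lip}(g_\theta)\le\exp\big(e^{C_0(1+S(\theta))}\big)$.

The proof is in Appendix A. The next lemma collects standard statistical facts, proved in Appendix B.

**Lemma 4.2 (Risk estimates).**

(a) Every $g$ satisfies $\frac1{16}\mathbb E\min\{(g-f)^2,1\}\le\mathcal E(g)\le\mathbb E\min\{(g-f)^2,1\}$.

(b) Let $\mathcal F$ be a finite class. With probability at least $1-\delta$, every $g\in\mathcal F$ satisfies $\mathcal E(g)\le2\mathcal E_m(g)+C\log(|\mathcal F|/\delta)/m$.

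(c) For large $m$, with probability at least $1-1/m$, every $m^\alpha$-Lipschitz function $g$ satisfies $|\mathcal L_P(g)-\mathcal L_m(g)|\le5m^{-\alpha}$.

The third lemma shows that memorization is cheap. Its proof is in Appendix C.

**Lemma 4.3 (Tables).** Fix $q\ge2$. There is $c_q>0$ such that the following holds for $L\ge3$ and large $d$. Let $K\le c_qd^2\log d$, and let $v_0,\dots,v_{K-1}\in[0,1]$ take at most $q$ distinct values. For any $s_0\in\{0,1\}$ and $\tau,\zeta\in(0,1]$, there is a network with
$$R(\theta)\le C\log\frac d{\tau\zeta}$$
such that $|g_\theta(G)-v_j|\le\zeta$ whenever $G$ is complete and $(s(G)-s_0)/\tau\in[j,j+1-1/d]$.

### 4.2. Learning rates

Write
$$\rho=\min\Big\{\frac{d^2}m,\ \frac1{\log m}\Big\}.$$

**Theorem 4.1 (Lower bound and separation).** Fix $L\ge3$ and $\gamma\in(0,1/2]$. There are $B,c,C>0$ with the following property. For all large $m$ and all $d\ge m^\gamma$, there is a distribution $P\in\mathcal P(B)$ on dimers, with $f$ affine in the bond length, such that:

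(a) With probability at least $0.9$, every $\theta$ on the path of $R$ has $\mathcal E(\theta)\ge c\rho$.

(b) With probability at least $1-1/m$, every minimizer of $\mathcal L_m+S/m$ has $\mathcal E(\theta)\le C\log m/m$.

The distribution consists of many nearly identical dimers with noisy labels, and one rare dimer with a different mean label. Any $\lambda$ small enough to learn the rare dimer also rewards memorizing the noise. The proof is in Appendix D.

**Proposition 4.1 (Upper bounds).** Fix $B$ and let $m$ be large. For each row of Table 1 there is a $\lambda$, independent of $P$ and of the sample, with the following property. For every $P\in\mathcal P(B)$, with probability at least $1-2/m$, all minimizers satisfy the stated bound. In rows (b)–(e), their gap is also at most $5m^{-\alpha}$.

*Table 1. Upper bounds on the excess risk. All rows hold at every width.*

| | Penalty | Depth | Excess risk |
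|---|---|---|---|
| (a) | $R$ | fixed | $C\min\{\rho+m^{-\alpha},\ d^2\log m/m\}$ |
| (b) | $R$ | $L\le c\sqrt{\log m}$ | $C/\log m$ |
| (c) | $S$ | fixed | $Cm^{-\alpha/\bar w}$ |
| (d) | $S$ | arbitrary | $C/\log\log m$ |
| (e) | $e^R$ | fixed | $Cm^{-\alpha}$ |

The proof is in Appendix E. Row (a) matches Theorem 4.1 within a factor $O(\log m)$, and within a constant when $d^2\ge m^{1-\alpha}$. Thus, at fixed depth $L\ge3$ and for large enough $B$, guaranteeing excess risk $\eta$ over $\mathcal P(B)$ at all widths takes $\exp(\Theta(1/\eta))$ samples with $R$. With $S$, polynomially many suffice.

The hard distribution in Theorem 4.1 depends on $m$ and $d$. The next result applies to fixed distributions.

**Theorem 4.2 (Underfitting or overfitting).** Fix $L\ge3$ and a distribution $P$ on complete graphs such that:

1. $s(G)$ has a bounded density;
2. $\sigma^2>0$;
3. $f$ is computed by a network of depth $L$;
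4. $\inf\{\mathcal E(\theta):R(\theta)=0\}>0$, where the infimum is over all widths.

For large $m$, with probability at least $1-2/m$, the following holds for all $d\ge\sqrt m$. Every $\theta$ on the path of $R$ satisfies either
$$R(\theta)\le C\quad\text{and}\quad\mathcal E(\theta)\ge c/\log^2m,$$
or
$$R(\theta)\ge c\log m\quad\text{and}\quad\mathcal L_P(\theta)-\mathcal L_m(\theta)\ge c.$$

So no network on the path has both polynomially small excess risk and a vanishing gap. By Proposition 4.1, $S$ and $e^R$ achieve both. Appendix F gives the proof and an example satisfying the four conditions.

At larger depths, memorization requires no penalty at all.

**Theorem 4.3 (Critical depth).** Let $\psi$ be ReLU. There are $c,C>0$ such that the following holds for large $m$, $d\ge\sqrt m$ and $L\ge C\sqrt{\log m}$. There is $P\in\mathcal P(1)$ on dimers, with constant $f$, such that with probability at least $0.9$ every $\theta$ on the path of $R$ has $\mathcal E(\theta)\ge c$.

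Row (b) shows that the order $\sqrt{\log m}$ is sharp, and row (d) shows that $S$ has no such threshold. The proof, in Appendix G, stores a label in a tiny bond length and amplifies it by coordinate updates.

Finally, a polynomial rate requires undoing the logarithm.

**Corollary 4.1 (Transforms of the penalty).** Fix $L\ge3$ and a nondecreasing $\Phi$ with $\Phi(0)=0$, $\Phi(1)=1$ and $\Phi(t)=e^{o(t)}$. Let $B$ be as in Theorem 4.1. For large $m$ and $d\ge\sqrt m$, there is $P\in\mathcal P(B)$ such that, with probability at least $0.9$, every $\theta$ on the path of $\Phi(R)$ has
$$\mathcal E(\theta)\ge c\,\Phi(C\log m)^{-2}=m^{-o(1)}.$$

The proof is at the end of Appendix D.

## 5. Discussion

**Minimizing the bound itself.** The weight-dependent term in Proposition 4.1 of Karczewski et al. has the form $\Phi(R)=a\sqrt{b+R}$, where $a,b>0$ do not depend on $\theta$. Suppose $\theta$ minimizes $\mathcal L_m+\Phi(R)$, and put $\lambda=\Phi'(R(\theta))$. By concavity, every $\theta'$ satisfies
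$$\mathcal L_m(\theta)-\mathcal L_m(\theta')\le\Phi(R(\theta'))-\Phi(R(\theta))\le\lambda\big(R(\theta')-R(\theta)\big).$$
Hence $\theta$ lies on the path of $R$. Our three theorems therefore apply to direct minimization of the bound, however $a$ and $b$ are chosen.

**Two sources of failure.** At fixed depth the logarithm is responsible, and row (e) repairs it with an exponent independent of depth. At large depth the problem is that norms below one go unpenalized. The proof of Theorem 4.3 applies to every nondecreasing function of $R$, including $e^R$.

**Impact of the coordinate update.** If every $\phi_z^\ell$ is fixed at zero, the proof of Lemma 4.1 gives $\operatorname{Lip}(g_\theta)\le C^Le^{R(\theta)}$. Row (b) then holds up to depth $c\log m$. The breakdown at depth $\sqrt{\log m}$ is therefore caused by the equivariant update.

**Scope.** Our results are asymptotic, and their constants can be large. They concern global minimizers, which gradient methods need not find. They therefore do not contradict the experiments of Karczewski et al. In the overfitting case, Theorem 4.2 bounds the gap from below and makes no claim about the excess risk.

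## 6. Conclusion

At fixed depth, training with the log-spectral regularizer does not remove the dependence on width from EGNN learning guarantees. Even with optimal tuning, its worst-case excess risk on simple targets is $\min\{1,d^2/m\}$ up to logarithms, for widths at least a fixed power of $m$. On graphs of bounded size, the sum of norms and the exponentiated regularizer both attain polynomial rates at every width.

## References

Audiffren, J. and Kadri, H. $m$-power regularized least squares regression. arXiv:1310.2451, 2013.

Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

Das, I. and Dennis, J. E. A closer look at drawbacks of minimizing weighted sums of objectives for Pareto set generation in multicriteria optimization problems. *Structural Optimization*, 1997.

Garg, V., Jegelka, S., and Jaakkola, T. Generalization and representational limits of graph neural networks. *ICML*, 2020.

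Karczewski, R., Souza, A. H., and Garg, V. On the generalization of equivariant graph neural networks. *ICML*, 2024.

Maass, W. Neural nets with superlinear VC-dimension. *Neural Computation*, 1994.

Mendelson, S. and Neeman, J. Regularization in kernel learning. *Annals of Statistics*, 2010.

Morris, C., Geerts, F., Tönshoff, J., and Grohe, M. WL meet VC. *ICML*, 2023.

Satorras, V. G., Hoogeboom, E., and Welling, M. E(n) equivariant graph neural networks. *ICML*, 2021.

Steinwart, I., Hush, D., and Scovel, C. Optimal rates for regularized least squares regression. *COLT*, 2009.

Transue, T. and Wang, B. Learning decentralized swarms using rotation equivariant graph neural networks. arXiv:2502.17612, 2025.

Vasileiou, A., Jegelka, S., Levie, R., and Morris, C. Survey on generalization theory for graph neural networks. arXiv:2503.15650, 2025.

Yun, C., Sra, S., and Jadbabaie, A. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. *NeurIPS*, 2019.

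## A. Proof of Lemma 4.1

ReLU, SiLU and the identity are 2-Lipschitz and vanish at zero. If $\|W\|,\|W'\|\le k$ and $\|W-W'\|\le\delta$, then

$$
\begin{aligned}
\|\psi(W(x,1))\|&\le2k(1+\|x\|),\\
\|\psi(W(x,1))-\psi(W'(x',1))\|&\le2k\|x-x'\|+2\delta(1+\|x'\|).
\end{aligned}\tag{1}
$$

The map $x\mapsto x/(\|x\|+1)$ is bounded by one. It is also 1-Lipschitz, since the eigenvalues of its symmetric Jacobian are $(\|x\|+1)^{-1}$ and $(\|x\|+1)^{-2}$.

Consider the two computations just before layer $\ell$. Let $X_\ell$ be one plus the largest value of $\|h_v\|+\|z_v\|$ in either of them, and let
$$D_\ell=\max_v\big(\|h_v-h_v'\|+\|z_v-z_v'\|\big).$$
Initially $X_0\le3$ and $D_0\le\delta$. Constants in this proof depend only on $N$.

**(a)** Let $\pi_\ell$ be the product of the six numbers $k_W$ in layer $\ell$. By (1), the outputs of $\phi_h^\ell$ and $\phi_z^\ell$ have norm at most $C\pi_\ell X_\ell$. They differ between the two computations by at most $C\pi_\ell(D_\ell+\delta X_\ell)$. The normalized directions differ by at most $2D_\ell$. Hence
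$$X_{\ell+1}\le C\pi_\ell X_\ell,\qquad D_{\ell+1}+\delta\le C\pi_\ell X_\ell(D_\ell+\delta).$$
It follows that $X_\ell\le3C^\ell\pi_0\cdots\pi_{\ell-1}$ and
$$D_L\le2\delta\,3^LC^{L(L+1)/2}\prod_{\ell<L}\pi_\ell^{L-\ell}.$$
The predictions differ by at most $C\pi_{\rm out}(D_L+\delta X_L)$, where $\pi_{\rm out}$ is the corresponding product for $\phi_{\rm out}$. Since $L-\ell\le w(W)$ in layer $\ell$, this proves (a).

**(b)** Take $\theta'=\theta$, so the terms in (1) containing $\delta$ vanish. Let $t_\ell$ be the sum of the six norms in layer $\ell$. Each output of $\phi_h^\ell$ or $\phi_z^\ell$ is computed through at most four successive matrices of that layer. With $\omega_\ell=Ct_\ell(1+t_\ell)^3$, inequality (1) gives
$$X_{\ell+1}\le(1+\omega_\ell)X_\ell,\qquad D_{\ell+1}\le(1+\omega_\ell X_\ell)D_\ell.$$
Since $1+\omega_\ell\le e^{(C+3)t_\ell}$, we have $X_\ell\le3e^{(C+3)S}$. Also $\sum_\ell\omega_\ell\le CS(1+S)^3$. Therefore $D_L\le D_0\exp(e^{C'(1+S)})$. The output MLP contributes a factor of at most $2S^2$, which is absorbed by increasing the constant. ∎

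## B. Proof of Lemma 4.2

The loss is 2-Lipschitz in the prediction. Clipping the prediction to $[0,1]$ never increases the loss, and clipping it to $[-1,2]$ leaves the loss unchanged.

**(a)** Condition on $G$ and let $e(t)=\mathbb E[\mathcal L(t,y)-\mathcal L(f,y)\mid G]$. Then $e(t)\le\min\{(t-f)^2,1\}$, with equality for $t\in[0,1]$. By symmetry, it remains to prove the lower bound for $t>1$.

We have $e(t)\ge e(1)=(1-f)^2$, which suffices if $1-f\ge1/4$. Otherwise, Markov's inequality gives $\mathbb P(y\ge1/2\mid G)\ge1/2$. Put $x=\min\{t-1,1/2\}$. For $y\ge1/2$ we have $\mathcal L(t,y)\ge\mathcal L(1,y)+x^2$, so
$$e(t)\ge(1-f)^2+x^2/2.$$
This is at least $1/8$ if $x=1/2$, and at least $(t-f)^2/4$ otherwise.

**(b)** The variable $\mathcal L(g,y)-\mathcal L(f,y)$ is bounded by one in absolute value. By (a), its second moment is at most $64\mathcal E(g)$. Bernstein's inequality and a union bound give
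$$\mathcal E(g)-\mathcal E_m(g)\le\tfrac12\mathcal E(g)+C\log(|\mathcal F|/\delta)/m.$$

**(c)** Clip the functions to $[-1,2]$. The input space has an $(m^{-2\alpha}/2)$-net with at most $Cm^{2nN\alpha}=Cm^{1-4\alpha}$ points. Round function values on this net to multiples of $m^{-\alpha}$, and extend by nearest net point. This gives a uniform $m^{-\alpha}$-cover whose size has logarithm at most $Cm^{1-4\alpha}\log m$. By Hoeffding's inequality, with probability at least $1-1/m$ all deviations are at most
$$4m^{-\alpha}+Cm^{-2\alpha}\sqrt{\log m}\le5m^{-\alpha}.$$
∎

## C. Proof of Lemma 4.3

**Step 1: a ReLU table with five hidden layers.** Put $t=\lfloor d/4\rfloor$ and $b=\lfloor\frac12\log_qt\rfloor$. For large $d$ we have $1\le b<t$ and $bq^b\le t$. Choose $c_q$ so that $K\le t^2b$, and pad the table to that length by repeating a value. Write
$$j=(j_1t+j_2)b+j_3,\qquad 0\le j_1,j_2<t,\quad0\le j_3<b.$$
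Encode the $b$ entries that share the pair $(j_1,j_2)$ as the base-$q$ digits of an integer $A_{j_1j_2}\in[0,q^b)$.

Let $x=(s-s_0)/\tau\in[j,j+1-1/d]$. For an integer $i$, define
$$H_i(x)=d\big[(x-i+1/d)_+-(x-i)_+\big].$$
This equals $\mathbf 1[x\ge i]$ whenever the fractional part of $x$ is at most $1-1/d$. A nonnegative number can be carried through a layer by one unit. The five layers make the following quantities available as affine functions of their units.

1. The index $j_1=\sum_{i=1}^{t-1}H_{itb}(x)$, together with $x$.
2. With $x_1=x-tbj_1$, the index $j_2=\sum_{i=1}^{t-1}H_{ib}(x_1)$, together with $x_1$ and $j_1$.
3. The index $j_3=\sum_{i=1}^{b-1}H_i(x_1-bj_2)$, and all indicators $\mathbf 1[j_1=i]$ and $\mathbf 1[j_2=i]$. The indicators are second differences of the units $(j_1-i)_+$ and $(j_2-i)_+$ for $-1\le i\le t$.
4. The index $j_3$, and the integer
$$A_{j_1j_2}=\sum_{k=0}^{t-1}\Big(\sum_{i=0}^{t-1}A_{ik}\mathbf 1[j_1=i]-q^b\big(1-\mathbf 1[j_2=k]\big)\Big)_+.$$
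5. The value $v_j$. It is a function of the integer $bA_{j_1j_2}+j_3\in[0,t)$, so piecewise linear interpolation computes it with at most $t$ units.

Each layer has at most $2t+2b+2\le d$ units. The six matrices, including the affine output, have norm at most $(d/\tau)^C$.

**Step 2: embedding in an EGNN.** Set all $\phi_z^\ell$ to zero, and set the first $L-3$ layers to zero. The coordinates then never move. In layer $L-3$, send the distance as the message and store $h_v=\sum_{u\ne v}\|z_u-z_v\|$. In layer $L-2$, send $h_u$. These operations select nonnegative coordinates, so their matrices have norm one.

The graph is complete, so the two inputs of $\phi_h^{L-2}$ sum to $2s(G)$ at every vertex. Place the six matrices of Step 1 in $\phi_h^{L-2}$, $\phi_h^{L-1}$ and $\phi_{\rm out}$. The mean readout averages identical vectors, so the output is exactly $v_j$. There are at most 14 nonzero matrices, each with $w(W)\le4$. This proves the lemma for ReLU.

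**Step 3: SiLU.** The function $\psi_M(x)=\operatorname{SiLU}(Mx)/M$ is uniformly within $1/M$ of ReLU. Replacing ReLU by $\psi_M$ adds an error of norm at most $\sqrt d/M$ at each of a bounded number of layers. The output therefore changes by at most $(d/\tau)^C/M$. Take $M=(d/\tau)^C/\zeta$.

The resulting function is computed by a SiLU network whose hidden values are $M$ times larger. To obtain that network, multiply the hidden biases and the weights on distances by $M$, and divide the non-bias weights of the last matrix by $M$. Each norm grows by a factor of at most $M$, which gives the stated bound on $R$. ∎

## D. Proofs of Theorem 4.1 and Corollary 4.1

We first measure how much can be gained by fitting noise. Define the *gain* of $g$ over the constant predictor $1/4$ by
$$u(g)=\mathcal L_m(1/4)-\mathcal L_m(g).$$

**Lemma D.1.** Let $P$ put mass $p\le1/200$ on one graph, and mass $(1-p)/K$ on each of $K$ other graphs $x_0,\dots,x_{K-1}$, called the cluster. Suppose that $|f-1/4|\le m^{-2}$ on the cluster and that $y=f+\xi\in[0,1]$, where $\xi$ is independent of the graph and uniform on $\{\pm1/4\}$. There are absolute constants $K_0,C$ such that, for $K_0\le K\le m$, the following hold together with probability at least $0.9$.

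(i) Put $a=\frac1{20}\sqrt{K/m}$. There are $v_j\in\{1/4\pm a\}$ such that every $g$ with $\max_j|g(x_j)-v_j|\le m^{-2}$ has
$$u(g)\ge\frac K{400m}-C(p+m^{-2}).$$

(ii) Every $g$ has $u(g)\le C\big(p+1/m+\sqrt{K\mathcal E(g)/m}\big)$.

(iii) If $g$ varies by at most $1/m$ on the cluster, then $u(g)\le C(p+1/m)$.

*Proof.* Let $\nu_j$ be the number of samples at $x_j$, and let $T_j$ be the sum of their noises. Let $\nu_*$ count the remaining samples. Both $\sum_jT_j^2$ and $(\sum_jT_j)^2$ have mean at most $m/16$. By Markov's inequality, with probability at least $0.97$,
$$\nu_*\le100pm,\qquad\sum_jT_j^2\le7m,\qquad\Big(\sum_jT_j\Big)^2\le7m.$$

Put $\bar\nu=m(1-p)/K\ge1/2$. Then $\mathbb ET_j^2=\bar\nu/16$ and
$$\mathbb ET_j^4\le(\bar\nu+3\bar\nu^2)/256\le5(\mathbb ET_j^2)^2.$$
Hölder's inequality gives $\mathbb E|T_j|\ge\sqrt{\bar\nu/80}$, so $\mathbb E\sum_j|T_j|\ge\sqrt{mK}/13$. Changing one sample changes this sum by at most $1/2$. By the bounded differences inequality, $\sum_j|T_j|\ge\sqrt{mK}/20$ except with probability $e^{-cK}$. Assume all four inequalities.

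Suppose $g$ takes values in $[0,1]$ on the cluster, and put $\eta_j=g(x_j)-1/4$. Expanding the squares gives
$$u(g)=\frac1m\sum_j\big(2\eta_jT_j-\nu_j\eta_j^2\big)+O(p+m^{-2}).\tag{2}$$

For (i), let $v_j-1/4$ have the sign of $T_j$, breaking ties arbitrarily. With these values, the main term in (2) is at least $2a^2-a^2=K/(400m)$. Perturbing them by $m^{-2}$ changes $u$ by at most $2m^{-2}$.

For (ii) and (iii), we may clip $g$ to $[0,1]$. This does not decrease $u$, and it increases neither $\mathcal E$ nor the variation. Then $\sum_j\eta_j^2\le4K\mathcal E(g)+2Km^{-4}$, and Cauchy–Schwarz in (2) gives (ii).

For (iii), replace all $\eta_j$ by a common value, which changes $u$ by $O(1/m)$. The sum in (2) is then at most $(\sum_jT_j)^2/(m-\nu_*)\le14$. ∎

**The distribution.** Let $d'=\min\{d,m\}$, and let $c_2$ be the constant of Lemma 4.3 for $q=2$. For a small constant $c_0$ chosen below, put
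$$K=\min\{m,\lfloor c_2d'^2\log d'\rfloor\},\qquad p=\frac{c_0K}{m\log m},\qquad\tau=m^{-\bar w-4},\qquad\delta_0=\frac1{12\Lambda}.$$
Since $d\ge m^\gamma$, we have $p=\Theta(\rho)$ and $pm\to\infty$.

The cluster consists of the dimers $x_j=G_{1+j\tau}$ for $0\le j<K$. The rare dimer $G_{1+\delta_0}$ has mass $p$. Take
$$f(G_r)=\frac14+\frac{r-1}{2\delta_0},\tag{3}$$
with the noise of Lemma D.1. For large $m$, the hypotheses of that lemma hold.

Both activations satisfy $\psi(r)-\psi(-r)=r$. The last EGNN layer and $\phi_{\rm out}$ can therefore carry $r$ in two units and output (3) exactly, with all other matrices zero. Thus $P\in\mathcal P(B)$ for a constant $B$ depending only on $L$ and $N$.

**Proof of Theorem 4.1(a).** Work on the event of Lemma D.1. Apply Lemma 4.3 at width $d'$, with $s_0=1$ and $\zeta=m^{-2}$, to the values in (i). Since $p=o(K/m)$, we obtain a network $\theta_{\rm mem}$ with
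$$u(\theta_{\rm mem})\ge\frac K{500m},\qquad R(\theta_{\rm mem})\le C_1\log m,\tag{4}$$
where $C_1$ does not depend on $c_0$.

Let $\theta$ minimize $\mathcal L_m+\lambda R$, and suppose for contradiction that $\mathcal E(\theta)<p/1600$. By Lemma 4.2(a), $g_\theta$ is within $1/10$ of $f$ at the rare dimer and at some cluster point. It therefore changes by at least $1/4$ between two $\delta_0$-close graphs. Lemma 4.1 gives $e^{R(\theta)}\ge3$, so $R(\theta)\ge1$.

The constant $1/4$ is computed at zero penalty. Comparing $\theta$ with it and with $\theta_{\rm mem}$ gives
$$\lambda R(\theta)\le u(\theta),\qquad\frac K{500m}\le u(\theta)+C_1\lambda\log m.\tag{5}$$
By Lemma D.1(ii),
$$u(\theta)\le C\big(p+\sqrt{Kp/m}\big)=o(K/m).\tag{6}$$

Suppose first that $R(\theta)>\log m$. The first inequality in (5) gives $\lambda\log m\le u(\theta)$, and the second then contradicts (6).

Suppose instead that $R(\theta)\le\log m$. Then $g_\theta$ varies on the cluster by at most $\Lambda mK\tau\le1/m$. Lemma D.1(iii) and $R(\theta)\ge1$ give $\lambda\le u(\theta)\le Cp$, with an absolute constant $C$. Now (5) implies
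$$\frac K{500m}\le\big(CC_1c_0+o(1)\big)\frac Km.$$
This is false when $c_0$ is small enough. Hence $\mathcal E(\theta)\ge p/1600\ge c\rho$. The event used does not depend on $\lambda$, which proves (a).

**Proof of Theorem 4.1(b).** Comparison with the target shows that every minimizer of $\mathcal L_m+S/m$ has $S(\theta)\le B+m$ and $\mathcal E_m(\theta)\le B/m$. By Lemma 4.1, it varies on the cluster by at most
$$\Lambda(1+B+m)^{\bar w}K\tau\le1/m.$$
Consider the functions on the support of $P$ that are constant on the cluster and take values in $[-1,2]\cap m^{-1}\mathbb Z$. There are $O(m^2)$ of them. After clipping to $[-1,2]$, $g_\theta$ is within $2/m$ of one of them. Lemma 4.2(b) gives $\mathcal E(\theta)\le C\log m/m$. ∎

**Proof of Corollary 4.1.** For $d\ge\sqrt m$ and large $m$, the construction above has $K=m$. Put $\omega=\Phi(C_1\log m)$, so that $1\le\omega=m^{o(1)}$, and change the rare mass to $p=c_0/\omega$. For small $c_0$, (4) still holds.

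Let $\theta$ minimize $\mathcal L_m+\lambda\Phi(R)$. If $\mathcal E(\theta)\ge p/1600$, we are done. Otherwise $R(\theta)\ge1$ as before. The same two comparisons give $\lambda\le u(\theta)$ and $1/500\le u(\theta)+\lambda\omega$. Thus $u(\theta)\ge1/(1000\omega)$. For small $c_0$, Lemma D.1(ii) yields $\mathcal E(\theta)\ge c/\omega^2$. ∎

## E. Proof of Proposition 4.1

Work on the event of Lemma 4.2(c). Every minimizer of $\mathcal L_m+\lambda\Omega$ satisfies
$$\Omega(\theta)\le\Omega(\theta^*)+1/\lambda,\qquad\mathcal E_m(\theta)+\lambda\Omega(\theta)\le\lambda\Omega(\theta^*).\tag{7}$$

**Rows (b)–(e).** Choose, respectively,
$$\lambda=\frac2{\alpha\log m},\qquad\lambda=Cm^{-\alpha/\bar w},\qquad\lambda=\frac{2C_0}{\log\log m},\qquad\lambda=2\Lambda m^{-\alpha}.$$
In row (b), choose $c$ so that $\Lambda\le m^{\alpha/4}$. In row (c), take $C$ large. In each case, Lemma 4.1 shows that for large $m$ every network satisfying the first inequality of (7) is $m^\alpha$-Lipschitz. This includes both $\theta$ and $\theta^*$. Their gaps are therefore at most $5m^{-\alpha}$ in absolute value, and
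$$\mathcal E(\theta)\le\lambda\Omega(\theta^*)+10m^{-\alpha}.$$
This gives all four rows.

**Row (a).** If $d^2/m\ge1/\log m$, row (b) suffices. Otherwise, let $j\ge1$ be an integer. A network with $R\le j$ has at most $Cd^2$ parameters, and all its matrices have norm at most $e^j$.

Cover these spectral balls at radius $(m\Lambda e^{j\bar w})^{-1}$. By the volume bound and Lemma 4.1, this gives a uniform $1/m$-cover of the corresponding functions. The logarithm of its size is at most $Cd^2(j+\log m)$. Apply Lemma 4.2(b) with $\delta=2^{-j}/m$ and sum over $j$. With probability at least $1-1/m$, every network satisfies
$$\mathcal E(\theta)\le2\mathcal E_m(\theta)+C_1\frac{d^2}m\big(R(\theta)+\log m\big).\tag{8}$$

Take $\lambda=C_1(1+2/\alpha)d^2/(2m)$. Then (7) and (8) give $\mathcal E(\theta)\le Cd^2\log m/m$.

For the other bound, suppose first that $R(\theta)\ge\frac\alpha2\log m$. The last term of (8) is then at most $2\lambda R(\theta)$, so $\mathcal E(\theta)\le2\lambda B$. Otherwise $g_\theta$ is $m^\alpha$-Lipschitz, so $\mathcal E(\theta)\le\lambda B+10m^{-\alpha}$. ∎

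## F. Proof of Theorem 4.2

Let $\theta^*$ compute $f$, put $B=R(\theta^*)$, and let $e_0>0$ be the infimum in condition 4. Work on the event of Lemma 4.2(c). For large $m$, Lemma 4.1 gives
$$R(\theta)\le\tfrac\alpha2\log m\quad\Longrightarrow\quad|\mathcal L_P(\theta)-\mathcal L_m(\theta)|\le5m^{-\alpha}.\tag{9}$$

**Step 1: a memorizing network.** Let $\beta$ bound the density of $s(G)$. Cover its range, which lies in $[0,N^2]$, by $K=O(m)$ consecutive cells of length $\tau=\sigma^2/(32\beta m)$, starting at zero. Put $d'=\lceil\sqrt m\rceil$.

Call a sample *bad* if it shares its cell with another sample, or if it lies in the last $1/d'$ fraction of its cell. Each sample is bad with probability at most $\sigma^2/32+o(1)$. Changing one sample changes the number of bad samples by at most three. Hence, except with probability $e^{-cm}$, the bad fraction is at most $\sigma^2/8$.

Round the label of each remaining sample to the nearest multiple of $1/\lceil4/\sigma\rceil$, and assign it to the sample's cell. Assign zero to all other cells. This table has a bounded number of distinct values, and $K=o(d'^2\log d')$. Lemma 4.3 with $\zeta=1/m$ gives a network of width $d'$ with
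$$\mathcal L_m(\theta_{\rm mem})\le\sigma^2/4,\qquad R(\theta_{\rm mem})\le C_1\log m.$$

Put $\lambda_0=\sigma^2/(4C_1\log m)$. Let $\theta$ minimize $\mathcal L_m+\lambda R$ at any width $d\ge\sqrt m$.

**Step 2: the case $\lambda\le\lambda_0$.** Comparison with $\theta_{\rm mem}$ gives $\mathcal L_m(\theta)\le\sigma^2/2$. Since $\mathcal L_P(\theta)\ge\sigma^2$, the gap is at least $\sigma^2/2$. By (9), $R(\theta)>\frac\alpha2\log m$. This is the second alternative.

**Step 3: the case $\lambda>\lambda_0$ and $R(\theta)>B+1$.** Comparison with $\theta^*$, together with (9) for $\theta^*$, gives
$$\mathcal L_P(\theta)-\mathcal L_m(\theta)\ge\sigma^2-\mathcal L_m(\theta)\ge\lambda_0(R(\theta)-B)-5m^{-\alpha}.$$
The right side exceeds $5m^{-\alpha}$ for large $m$. So (9) forces $R(\theta)>\frac\alpha2\log m$. Substituting this into the same inequality bounds the gap below by a positive constant. This is again the second alternative.

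**Step 4: the case $\lambda>\lambda_0$ and $R(\theta)\le B+1$.** For $t\in[0,1]$, let $\theta_t$ be obtained by replacing each $W$ with $\kappa(W)^{-t}W$. Then $R(\theta_t)=(1-t)R(\theta)$, and each matrix moves by at most $e^{B+1}tR(\theta)$. By Lemma 4.1,
$$\|g_{\theta_t}-g_\theta\|_\infty\le C_2\,tR(\theta),\qquad C_2=\Lambda e^{2B+2}.$$

Taking $t=1$ gives $e_0\le\mathcal E(\theta)+2C_2R(\theta)$. If $\mathcal E(\theta)\ge e_0/2$, the first alternative holds. Otherwise $R(\theta)\ge e_0/(4C_2)$. For large $m$ we can then choose $t\in[0,1]$ so that $tR(\theta)$ equals
$$x=\frac{\lambda_0}{4C_2^2}.$$

Lemma 4.2(a) gives $\mathcal E(\theta_t)\le32\mathcal E(\theta)+2C_2^2x^2$. By optimality of $\theta$ and by (9),
$$\lambda_0x\le\mathcal L_m(\theta_t)-\mathcal L_m(\theta)\le31\mathcal E(\theta)+2C_2^2x^2+10m^{-\alpha}.$$
Therefore
$$31\mathcal E(\theta)\ge\frac{\lambda_0^2}{8C_2^2}-10m^{-\alpha}\ge\frac c{\log^2m},$$
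which is the first alternative. ∎

**Example.** Take dimers with $r$ uniform on $[1,1+\delta_0]$, the target (3), and independent noise $\pm1/4$. Conditions 1–3 hold by construction. Between $r$ and $r+\delta_0/2$, the target changes by $1/4$, whereas a network with $R=0$ changes by at most $1/24$. Such a network therefore errs by more than $1/10$ on at least half of the interval. Lemma 4.2(a) gives condition 4.

## G. Proof of Theorem 4.3

Use Lemma D.1 with $K=m$, $p=0$, $f\equiv1/4$ and $x_j=G_{1+j/m}$. This distribution lies in $\mathcal P(1)$. The values in part (i) are $v_j=1/5+b_j/10$ for bits $b_j\in\{0,1\}$. We construct a network that outputs these values exactly and whose matrices all have norm at most one.

The two atoms of a dimer always have the same feature $h$ and send the same message. If $\phi_z$ outputs $\varphi$, the bond length changes by
$$r\leftarrow r\,\Big|1+\frac{2\varphi}{r+1}\Big|.\tag{10}$$

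**Step 1: compute a scaled bit.** Use the ReLU construction of Appendix C for the table $(b_j)$, at width $\lceil\sqrt m\rceil$, with $s_0=1$ and $\tau=1/m$. Compute $s(G)$ in layers 0 and 1, and place the six table matrices in $\phi_h^1,\phi_h^2,\phi_h^3$. The additional final ReLU does not change a bit. The coordinates do not move in these layers.

Write the six matrices as $[A_i,a_i]$, where $a_i$ is the bias column. Their norms are at most $M=m^C$. Replace them by $[M^{-1}A_i,M^{-i}a_i]$, for $i=1,\dots,6$. The new matrices have norm at most one. By positive homogeneity, the feature after layer 3 is $h=\eta b_j$, where $\eta=M^{-6}$.

**Step 2: store the bit in the bond.** In layer 4, let the message be $(h,r)$ and let $\varphi=(h-r-1)/2$. This uses coordinate selections and one row of norm $\sqrt3/2$. By (10), the new length is $rh/(r+1)$. Since $r\ge1$, it is zero if $b_j=0$, and lies in $[\eta/2,\eta]$ if $b_j=1$. Use a bias to set the new feature to $h=1$.

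**Step 3: amplify.** In each of the next $J$ layers, take
$$\mu=\frac{h_u+h_v}{\sqrt2},\qquad\varphi=\frac\mu{2\sqrt2},\qquad h\leftarrow\mu.$$
All matrices have norm at most one. At step $i=0,\dots,J-1$, the feature is $2^{i/2}$, so (10) multiplies the length by $1+2^{i/2}/(r+1)$.

A zero length stays zero. A positive length increases, and while it is at most one it is multiplied by at least $2^{i/2-1}$. If $b_j=1$, the final length is therefore at least
$$\min\Big\{1,\ \frac\eta2\,2^{J(J-5)/4}\Big\}.$$
This equals one for some $J=O(\sqrt{\log m})$. We require $L\ge J+6$.

**Step 4: read the bit.** Set all remaining layers except the last to zero, which preserves the coordinates. In the last layer, copy $r$ into the feature. Let the hidden units of $\phi_{\rm out}$ be $(r/2)_+$ and $((r-1)/2)_+$. Their matrix has norm at most $\sqrt3/2$, and their difference is $\min\{r,1\}/2=b_j/2$. The output row $(1/5,-1/5,1/5)$, whose last entry is the bias, gives $1/5+b_j/10=v_j$.

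This network has $R=0$. By Lemma D.1(i), its gain is at least $1/500$ for large $m$. Every minimizer, for every $\lambda$, has training loss no larger than this network's, and so also has gain at least $1/500$. Lemma D.1(ii) then gives $\mathcal E(\theta)\ge c$. ∎
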